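\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{A Branch and Bound Algorithm That Certifies the Hausdorff Distance to the Pareto Front for General Ordering Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Branch and bound algorithms for multiobjective optimization usually stop with $\eps$-efficient solutions. Wu and Yang proved such a result for ordering cones that contain the nonnegative orthant. The images of these solutions may, however, be far from the Pareto front. We propose an algorithm for an arbitrary solid pointed closed convex cone which stops only when its output is provably within Hausdorff distance $\eps$ of the front. For a fixed cone, no algorithm based on function values can do this on all Lipschitz problems. We show that, on every Lipschitz problem, our algorithm stops for all but finitely many apertures of the cone in any compact range. With $n$ variables and $m$ objectives it needs $\eps^{-\alpha+o(1)}$ evaluations at most for almost every aperture, where $\alpha=m(n-1)+1$ if $n\ge m-1$ and $\alpha=n(n+1)-n^2/(m-1)$ otherwise. Finally, we construct test problems on which no deterministic or randomized algorithm has a smaller exponent.
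\end{abstract}

\section{Introduction}

A multiobjective optimization problem (MOP) rarely has a solution that is best in all objectives. What a decision maker examines instead is the Pareto front, the set of attainable objective vectors that cannot be improved. The meaning of an improvement is fixed by an ordering cone, and widening the cone is a standard way to rule out unacceptable trade-offs. A numerical method replaces the front by a finite set. This set gives a faithful picture if each of its points is near the front and each point of the front is near one of its points, that is, if the Hausdorff distance is small.

Branch and bound algorithms \cite{FT,NE,EKMS} provide global guarantees for nonconvex MOPs. Wu and Yang \cite{WY} carried this approach over to pointed closed convex cones $\cC\supseteq\R^m_+$, with emphasis on a family of polyhedral cones and a family of ice cream cones. Their convergence result \cite[Theorems 7--9]{WY} states that their algorithm terminates, that its boxes cover the efficient set, and that the returned midpoints are $\eps\mathbf 1$-efficient, where $\mathbf 1=(1,\ldots,1)^T$. It bounds neither the distance from the output to the front nor the distance from the front to the output.

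Other guarantees in common use, such as the width of an enclosure, are also expressed through dominance. Recent accounts that include general cones are given by Eichfelder and Hoff \cite{EH} and by Warnow \cite{War}. Eichfelder and Stein \cite{ES} studied the limits of enclosures and of provisional nondominated sets as the tolerance tends to zero. Regularized and finite approximations of the Pareto set itself go back to Molodtsov \cite{Mol}, Merkur'ev and Moldavskii \cite{MM} and Nefedov \cite{Nef}. There is a basic obstacle to turning any approximation scheme into a stopping rule for the Hausdorff distance. For every cone, there is a linear problem on which finitely many function values and a Lipschitz constant never determine the front to a fixed accuracy (Theorem \ref{th:never}).

In this paper we show that each problem presents this obstacle for only a few cones, and we determine the cost of a Hausdorff certificate for the others. Every solid pointed closed convex cone belongs to a family $\cC_t$ obtained by scaling its cross section by a factor $t$, which we call the aperture. Both families of \cite{WY} are of this kind. Our algorithm works with one given cone, which need not contain $\R^m_+$. Its initial phase already yields the three conclusions of \cite{WY}, and when it stops, its output is within Hausdorff distance $\eps$ of the exact front for that cone. Let
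\begin{equation}\label{eq:alpha}
\alpha=\begin{cases} m(n-1)+1, & n\ge m-1,\\[2pt] n(n+1)-\dfrac{n^2}{m-1}, & n<m-1.\end{cases}
\end{equation}
Our main result, Theorem \ref{th:main}, holds for every Lipschitz problem. The algorithm stops for all but finitely many $t\in[1,2]$, and outside a set of apertures of measure $p$ it uses $O(p^{-n}\eps^{-\alpha})$ evaluations. Theorem \ref{th:lower} gives a lower bound of the same order, in both $p$ and $\eps$, for all algorithms. In the cases $n=1$ and $n=m-1$ our upper bound has additional logarithmic factors. For all but countably many apertures, the whole box collection also converges to the efficient set. In \cite[Corollary 2]{WY} this is shown for a subcollection that is defined by means of the unknown efficient set. We know of no earlier complexity bound for certifying the Hausdorff distance that applies to all Lipschitz problems.

Several of our tools have a history. The comparison of efficient sets for nested cones is the basis of Henig's proper efficiency \cite{Hen}. Combining an elimination rule with an acceptance rule is familiar from Pareto front identification among finitely many alternatives \cite{ACOD}. Counting evaluations by an integral, and proving lower bounds by hiding a small bump, are the methods of certified scalar Lipschitz optimization \cite{HJL,BCG,Zhao}. Excluding a small set of parameters is in the spirit of smoothed analysis \cite{ST}, although here the objectives are not perturbed and only one real parameter varies.

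Section 2 fixes the setting. Section 3 develops the algorithm and proves its convergence and complexity. Section 4 contains the test problems that give the lower bounds, and Section 5 concludes.

\section{Preliminaries}

Let $m\ge2$, and let $\cC\subseteq\R^m$ be a pointed closed convex cone that is solid, i.e., has nonempty interior. We write $y^1\leqq_\cC y^2$ if $y^2-y^1\in\cC$. All norms are Euclidean. We consider the problem
\begin{equation}\label{VP}
\cC\hbox{-}\min_{x\in\Omega}\ F(x)=(f_1(x),\ldots,f_m(x))^T,
\end{equation}
where $\Omega$ is a nonempty compact subset of a box $X\subseteq\R^n$ and $F$ is Lipschitz continuous on $X$ with a known constant. After an affine change of variables and a division of $F$ and the tolerance by that constant, we may assume that
\[
X=[0,1]^n,\qquad \|F(x)-F(x')\|\le\|x-x'\|\quad (x,x'\in X).
\]

Put $Y=F(\Omega)$. A point $x\in\Omega$ is \emph{efficient} if there is no $y\in Y$ with $F(x)-y\in\cC\setminus\{0\}$. The image of the efficient set is the \emph{Pareto front} with respect to $\cC$.

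\begin{definition}[see \cite{WY}]
Let $v\in\cC\setminus\{0\}$. A point $x\in\Omega$ is \emph{$v$-efficient} if there is no $y\in Y$ with $y\leqq_\cC F(x)-v$.
\end{definition}

For nonempty bounded sets $A$ and $A'$ we use the notation
\[
d(a,A')=\inf_{a'\in A'}\|a-a'\|,\quad d_h(A,A')=\sup_{a\in A}d(a,A'),\quad d_H(A,A')=\max\{d_h(A,A'),d_h(A',A)\}.
\]

Subboxes are produced from $X$ by repeatedly bisecting a longest edge. The diameter of a subbox $B$ is denoted by $r(B)$. Its edge lengths differ by a factor of at most two, so each of the two halves $B'$ of $B$ satisfies
\begin{equation}\label{eq:vol}
\vol B'\ge\big(r(B)/(2\sqrt n)\big)^n .
\end{equation}

Upper bounds must be images of feasible points. We assume a \emph{feasibility routine} that does not evaluate $F$ and that, given $B$, either reports correctly that $B\cap\Omega=\emptyset$ or returns a point $x(B)\in\Omega$ with $\|x-x(B)\|\le r(B)$ for all $x\in B$. Any feasible point of $B$ will do. In particular, for $\Omega=X$ one takes the midpoint, as in \cite[Theorem 9]{WY}. In general one may take a feasible point nearest to the midpoint, and report infeasibility if it is farther away than $r(B)/2$. The \emph{upper bound} of $B$ is $u(B)=F(x(B))\in Y$, and
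\begin{equation}\label{eq:ball}
\|F(x)-u(B)\|\le r(B)\qquad(x\in B).
\end{equation}
The cost of an algorithm is the number of evaluations of $F$.

\section{Branch and bound algorithm with a Hausdorff certificate}

We first describe the cones, then the two tests on which the algorithm rests, and then the algorithm and its analysis. Throughout,
\[
k=m-1,\qquad \mu=\min\{n,k\},\qquad\hbox{so that}\qquad \alpha=n+\mu\,(n-\mu/k)\ge n .
\]

\subsection{Polyhedral and non-polyhedral ordering cones}

Choose orthonormal coordinates $y=(\hat y,y_m)\in\R^k\times\R$ in the objective space. We call the last coordinate vector $e_m$ the \emph{axis}. Let $q:\R^k\to\R$ be sublinear and positive away from the origin. The cone of \emph{aperture} $t>0$ is
\[
\cC_t=\{y\in\R^m: q(\hat y)\le t\,y_m\}.
\]
It is solid, pointed, closed and convex, and it grows with $t$.

\begin{lemma}\label{le:rep}
Every solid pointed closed convex cone $\cC$ equals $\cC_1$ for a suitable axis and a suitable $q$.
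\end{lemma}
\begin{proof}
The dual cone $\cC^*$ is solid. If $\inte\cC$ and $\inte\cC^*$ were disjoint, some $\lambda\ne0$ would be nonnegative on $\cC$ and nonpositive on $\cC^*$. Then $\lambda\in\cC^*$ and $\lambda^T\lambda\le0$, which is impossible. So we can take the axis in $\inte\cC\cap\inte\cC^*$. The set $\{w:(w,1)\in\cC\}$ is then a compact convex neighborhood of the origin, and we let $q$ be its Minkowski functional.
\end{proof}

The two families in \cite{WY} are obtained by varying the aperture. For the polyhedral cones $\{y:(1-\epsilon)y_i+\epsilon\sum_jy_j\ge0,\ i=1,\ldots,m\}$, written in the original coordinates, the axis is $\mathbf 1/\sqrt m$, we have $q(w)=\sqrt m\max_i(-w_i)$ for $w\perp\mathbf 1$, and $t=(1+(m-1)\epsilon)/(1-\epsilon)$. For the ice cream cones with a given axis and angle $\theta$, we have $q(w)=\|w\|$ and $t=\tan\theta$.

A compact range of apertures is covered by finitely many intervals $[a,2a]$. Since $q$ can be rescaled, we consider only $t\in[1,2]$. Fix $\kappa\ge1$ with
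\[
\kappa^{-1}\|w\|\le q(w)\le\kappa\|w\|\qquad(w\in\R^k).
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $n$, $m$ and $\kappa$. We denote by $E_t$ the efficient set and by $N_t=F(E_t)$ the Pareto front with respect to $\cC_t$. Both sets shrink as $t$ grows. Finally, we put
\[
s_t(y)=\frac{t\,y_m-q(\hat y)}{3\kappa},\qquad \gamma=\frac1{12\kappa^2}.
\]

\begin{lemma}\label{le:cone}
Let $t,t'\in[1,2]$ and $v,v'\in\R^m$.
\begin{enumerate}[\rm(a)]
\item The function $s_t$ is $1$-Lipschitz, and $s_t(v+v')\ge s_t(v)+s_t(v')$. Moreover, $\cC_t=\{s_t\ge0\}$ and $\inte\cC_t=\{s_t>0\}$.
\item If $t'<t$ and $v\in\cC_{t'}$, then $s_t(v)\ge\gamma(t-t')\|v\|$.
\item If $t'>t$ and $v\notin\cC_{t'}\setminus\{0\}$, then $s_t(v)\le-\gamma(t'-t)\|v\|$.
\item For each $y\in Y$ there is $y^*\in N_t$ with $y-y^*\in\cC_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
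Part (a) holds because $q$ is sublinear and $\kappa$-Lipschitz and $2+\kappa\le3\kappa$.

In (b) we have $3\kappa s_t(v)\ge(t-t')v_m$ and $\|v\|\le\kappa q(\hat v)+v_m\le3\kappa v_m$.

In (c) we have $q(\hat v)\ge t'v_m$. If $v_m\ge0$, then $\|v\|\le2\kappa q(\hat v)$, and hence
\[
q(\hat v)-tv_m\ge(1-t/t')\,q(\hat v)\ge(t'-t)\|v\|/(4\kappa).
\]
If $v_m<0$, then $q(\hat v)-tv_m\ge\|v\|/\kappa$, which is stronger.

For (d), minimize the last coordinate over the compact set $Y\cap(y-\cC_t)$. A minimizer belongs to $N_t$ because the last coordinate is positive on $\cC_t\setminus\{0\}$.
\end{proof}

\subsection{Discarding test and acceptance test}

Fix the cone $\cC_t$ and a tolerance $\eps\in(0,1]$, and put $s=s_t$ and $\rho=\eps/5$. The algorithm keeps a collection $\cB$ of current boxes and the set $\cU$ of all upper bounds computed so far. The first test is a form of the test in \cite{WY} that uses the ball \eqref{eq:ball} in place of a componentwise lower bound. For this reason the inclusion $\cC_t\supseteq\R^m_+$ is not needed.

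\medskip
\noindent{\bf Discarding test} \emph{Remove $B$ from $\cB$ if $s(u(B)-u)>r(B)$ for some $u\in\cU$.}

\begin{lemma}\label{le:discard}
Suppose that $\cB$ is obtained from $\{X\}$ by bisections, removals of infeasible boxes and the discarding test.
\begin{enumerate}[\rm(a)]
\item Every $x\in\Omega$ lies in a box of $\cB$ or satisfies $s(F(x)-u)>0$ for some $u\in\cU$. In particular, the boxes of $\cB$ cover $E_t$.
\item If no box of $\cB$ can be discarded and $\omega=\max_{B\in\cB}r(B)$, then
\begin{equation}\label{eq:weak}
s(u(B)-y)\le2\omega\qquad(B\in\cB,\ y\in Y).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
If $x$ lies in a box $B$ that was discarded by $u$, then $s(F(x)-u)\ge s(u(B)-u)-r(B)>0$ by \eqref{eq:ball}. Such an $x$ is not efficient. This proves (a).

By (a) and \eqref{eq:ball}, for each $y\in Y$ there is $u\in\cU$ with $s(y-u)\ge-\omega$. Since $u$ does not discard $B$, we get $\omega\ge s(u(B)-u)\ge s(u(B)-y)-\omega$.
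\end{proof}

The second test recognizes upper bounds that are close to the front. It checks that no box with a distant image can dominate them.

\medskip
\noindent{\bf Acceptance test} \emph{Accept $u\in\cU$ if $s(u-u(B'))<-r(B')$ for every $B'\in\cB$ with $\|u-u(B')\|>\rho$.}

\begin{lemma}\label{le:accept}
Let $\cB$ be as in Lemma \ref{le:discard}, with all diameters at most $\rho$. If $u$ is accepted, then $d(u,N_t)\le2\rho$.
\end{lemma}
\begin{proof}
Take $x^*\in E_t$ with $u-F(x^*)\in\cC_t$, and a box $B'\in\cB$ containing $x^*$. Then $s(u-u(B'))\ge-r(B')$, so $\|u-u(B')\|\le\rho$. Hence $\|u-F(x^*)\|\le2\rho$.
\end{proof}

\subsection{The complete algorithm}

Algorithm \ref{alg} states the method, which we call HBB. It uses the lattice $\Gamma=(2\rho/\sqrt m)\mathbb Z^m$ in the coordinates of Section 3.1. Every point of $\R^m$ is within distance $\rho$ of $\Gamma$. To \emph{branch} a box means to replace it by its two halves, to drop a half that is reported infeasible, and to add the upper bounds of the remaining halves to $\cU$.

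\begin{algorithm}[ht]
\caption{Branch and bound with a Hausdorff certificate (HBB)}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{problem \eqref{VP}, cone $\cC_t$, tolerance $\eps\in(0,1]$;}
\Output{$\cB$, $\cX$;}
$\rho\leftarrow\eps/5$, $\cB\leftarrow\{X\}$, $\cU\leftarrow\{u(X)\}$, $\cX\leftarrow\emptyset$, $j\leftarrow0$\;
\lWhile{some $B\in\cB$ has $r(B)>\rho$}{branch $B$}
Apply the discarding test to all boxes of $\cB$\;
$Z_0\leftarrow\{z\in\Gamma:\|u(B)-z\|\le2\rho\hbox{ for some }B\in\cB\}$\;
\While{$Z_j\ne\emptyset$}{
 $j\leftarrow j+1$, $Z_j\leftarrow Z_{j-1}$\;
 \lWhile{some $B\in\cB$ and $z\in Z_{j-1}$ have $r(B)>2^{-j}(\rho+\|u(B)-z\|)$}{branch $B$}
 Apply the discarding test to all boxes of $\cB$\;
 \ForEach{$z\in Z_{j-1}$}{
  \uIf{some $B\in\cB$ has $\|u(B)-z\|\le4\rho$ and $u(B)$ is accepted}
   {add $x(B)$ to $\cX$ for one such $B$, and remove $z$ from $Z_j$\;}
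  \ElseIf{no $B\in\cB$ has $\|u(B)-z\|\le2\rho$}
   {remove $z$ from $Z_j$\;}
 }
}
\end{algorithm}

We refer to the first four lines as iteration $0$. The set $Z_j$ consists of the lattice points near which the presence of the front is still undecided after iteration $j$. Unlike the breadth-first search of \cite{WY}, the branching is graded: the permitted size of a box is proportional to the distance of its image from the undecided points. After the branching in iteration $j\ge1$ we have
\begin{equation}\label{eq:mesh}
r(B)\le\rho\quad\hbox{and}\quad r(B)\le2^{-j}\big(\rho+\|u(B)-z\|\big)\qquad(B\in\cB,\ z\in Z_{j-1}).
\end{equation}
Each iteration is finite, since only boxes of diameter greater than $2^{-j}\rho$ are branched in it. The discarding test may also be applied between branchings without affecting any proof below.

\subsection{Convergence results}

We begin with the guarantees of \cite{WY}, which hold for every cone from iteration $0$ on.

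\begin{theorem}\label{th:basic}
Iteration $0$ uses $\lesssim\eps^{-n}$ evaluations. At the end of every iteration, the boxes of $\cB$ cover $E_t$ and have diameter at most $\eps/5$, and each $x(B)$, $B\in\cB$, is $v$-efficient for every $v$ with $s(v)\ge\eps$.
\end{theorem}
\begin{proof}
The leaves of the bisection tree, including the removed boxes, tile $X$. In iteration $0$ they have volume $\gtrsim\rho^n$ by \eqref{eq:vol}, and the tree has fewer than twice as many nodes as leaves. The covering property is Lemma \ref{le:discard}(a). If $y\in Y$ and $u(B)-v-y\in\cC_t$, then $s(u(B)-y)\ge s(v)>2\rho$, which contradicts \eqref{eq:weak}.
\end{proof}

Thus $v$-efficiency for any prescribed $v\in\inte\cC_t$ is obtained by taking $\eps\le s(v)$. If the cone contains the nonnegative orthant, this includes all positive multiples of $\mathbf 1$. The remaining iterations serve to produce the following certificate.

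\begin{theorem}\label{th:cert}
If HBB stops, then $\cX\subseteq\Omega$ and $d_H(F(\cX),N_t)\le\eps$.
\end{theorem}
\begin{proof}
The points of $\cX$ are feasible by construction, and $d_h(F(\cX),N_t)\le2\rho$ by Lemma \ref{le:accept}. Conversely, let $x^*\in E_t$ and choose $z\in\Gamma$ with $\|F(x^*)-z\|\le\rho$. In every iteration some box $B\in\cB$ contains $x^*$, and it satisfies $\|u(B)-z\|\le2\rho$. So $z\in Z_0$, and $z$ can only be removed by an acceptance. At that moment a point $x$ with $\|F(x)-z\|\le4\rho$ enters $\cX$. Hence $\|F(x)-F(x^*)\|\le5\rho=\eps$.
\end{proof}

To study termination, we attach to each $z\in\Gamma$ its \emph{critical aperture}
\[
t(z)=\sup\big(\{1\}\cup\{t'\in[1,2]:d(z,N_{t'})<3\rho\}\big).
\]
This number is used only in the analysis, and it does not depend on $t$. Since the fronts are nested, we have $d(z,N_{t'})<3\rho$ for $1\le t'<t(z)$ and $d(z,N_{t'})\ge3\rho$ for $t(z)<t'\le2$. Put $K=24/\gamma$.

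\begin{lemma}\label{le:decide}
If $z\in Z_j$ at the end of iteration $j$, then $|t-t(z)|\le K2^{-j}$.
\end{lemma}
\begin{proof}
For $j=0$ this is clear. Let $j\ge1$, put $\tau=2^{-j}$, and suppose that $z\in Z_{j-1}$ and $|t-t(z)|>K\tau$. Then $\tau<1/K<1/10$. We consider $\cB$ after the discarding step of iteration $j$ and show that $z$ is removed.

\emph{Case 1: $t':=t+K\tau<t(z)$.} Choose $y\in N_{t'}$ with $\|y-z\|<3\rho$. As $N_{t'}\subseteq N_t$, some $B\in\cB$ contains a preimage of $y$. Its upper bound $u=u(B)$ satisfies $\|u-z\|\le4\rho$. Let $B'\in\cB$ be such that $D:=\|u-u(B')\|>\rho$. By \eqref{eq:mesh},
\[
\|u-y\|\le r(B)\le5\tau\rho\le5\tau D,\qquad r(B')\le\tau(5\rho+D)\le6\tau D .
\]
In particular $\|y-u(B')\|\ge D/2$. Since $y\in N_{t'}$ and $u(B')\in Y$, Lemma \ref{le:cone}(c) applies to $y-u(B')$ and gives $s(y-u(B'))\le-12\tau D$. Therefore
\[
s(u-u(B'))\le-7\tau D<-r(B').
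\]
So $u$ is accepted, and $z$ is removed.

\emph{Case 2: $t':=t-K\tau>t(z)$.} Suppose that some $B\in\cB$ has $\|u(B)-z\|\le2\rho$. By Lemma \ref{le:cone}(d) there is $x\in E_{t'}$ such that $y=F(x)$ satisfies $u(B)-y\in\cC_{t'}$. Since $\|y-z\|\ge3\rho$, we have $D:=\|u(B)-y\|\ge\rho$. Lemma \ref{le:cone}(b) and \eqref{eq:mesh} give
\[
s(u(B)-y)\ge24\tau D,\qquad r(B)\le3\tau D .
\]
We claim that $s(y-u)\ge-5\tau D$ for some $u\in\cU$. If $x$ lies in no box of $\cB$, this follows from Lemma \ref{le:discard}(a). If $x\in B'\in\cB$, then $\|u(B')-z\|\le D+3\rho$, so $r(B')\le5\tau D$ by \eqref{eq:mesh}, and we take $u=u(B')$. The claim yields
\[
s(u(B)-u)\ge19\tau D>r(B),
\]
so $B$ would have been discarded. Hence there is no such $B$, and $z$ is removed.
\end{proof}

This already gives a termination criterion for an individual cone. Let
\[
W_t=\{y\in Y:s_t(y-y')\le0\hbox{ for all }y'\in Y\}
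\]
be the set of weakly nondominated points.

\begin{corollary}\label{co:fixed}
Let $t\in[1,2)$. If $d_h(W_t,N_t)<\eps/5$, then HBB stops. In particular, it stops for every $\eps$ if $N_t$ is dense in $W_t$.
\end{corollary}
\begin{proof}
Otherwise some $z$ belongs to all the finite nested sets $Z_j$, and $t(z)=t$ by Lemma \ref{le:decide}. By \eqref{eq:mesh}, the largest diameter in $\cB$ tends to zero. In each iteration some $B\in\cB$ has $\|u(B)-z\|\le2\rho$. By \eqref{eq:weak}, a limit point of these upper bounds lies in $W_t$. So there is $y\in N_t$ with $\|y-z\|<3\rho$. Take $t_i\downarrow t$ with $t_i>t$, and $y^i\in N_{t_i}$ with $y-y^i\in\cC_{t_i}$. Every limit point $\bar y$ of $(y^i)$ satisfies $y-\bar y\in\cC_t$ and thus equals $y$. Hence $d(z,N_{t_i})<3\rho$ for large $i$. This means $t(z)>t$, a contradiction.
\end{proof}

From now on we impose no condition on the problem. The next lemma confines the undecided points to a sparse set that is the same for all apertures.

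\begin{lemma}\label{le:count}
There is a set $Z^*\subseteq\Gamma$, independent of $t$, such that $Z_0\subseteq Z^*$ for all $t\in[1,2]$ and
\begin{equation}\label{eq:count}
|Z^*|\lesssim\rho^{-\mu},\qquad |\{z\in Z^*:\|z-y\|\le R\}|\lesssim(1+R/\rho)^k\quad(y\in\R^m,\ R\ge0).
\end{equation}
\end{lemma}
\begin{proof}
Let $Z^*$ consist of those $z\in\Gamma$ for which $d(z,Y)\le2\rho$ and
\begin{equation}\label{eq:graph}
z_m-y_m\le\kappa\big(\|\hat z-\hat y\|+12\rho\big)\qquad\hbox{for all }y\in Y.
\end{equation}
If $z\in Z_0$, then $d(z,Y)\le2\rho$, and $s_t(z-y)\le4\rho$ for all $y\in Y$ by \eqref{eq:weak}. As $t\ge1$, this implies \eqref{eq:graph}.

Let $z,z'\in Z^*$ lie on one line parallel to the axis. Applying \eqref{eq:graph} to a point $y\in Y$ with $\|y-z'\|\le2\rho$ gives $z_m-z'_m\le16\kappa\rho$. So each such line contains $\lesssim1$ points of $Z^*$. A ball of radius $R$ meets $\lesssim(1+R/\rho)^k$ lattice lines parallel to the axis, which proves the second estimate. Since $Y$ has diameter at most $\sqrt n$, it follows that $|Z^*|\lesssim\rho^{-k}$. Since $Y$ is covered by $\lesssim\rho^{-n}$ balls of radius $\rho$, we also have $|Z^*|\lesssim\rho^{-n}$.
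\end{proof}

Let $T(t,\eps)$ be the number of evaluations made by HBB.

\begin{lemma}\label{le:cost}
If $t\ne t(z)$ for all $z\in Z^*$, then HBB stops, and
\begin{equation}\label{eq:cost}
T(t,\eps)\lesssim\rho^{-n}+\sum_{z\in Z^*}\frac{A_z}{|t-t(z)|^n},\qquad\hbox{where}\quad A_z=\int_X\frac{dx}{(\rho+\|F(x)-z\|)^n}.
\end{equation}
\end{lemma}
\begin{proof}
Termination follows from Lemma \ref{le:decide}, because $Z^*$ is finite. Define
\[
\Phi(x)=\rho^{-n}+\sum_{z\in Z^*}|t-t(z)|^{-n}\big(\rho+\|F(x)-z\|\big)^{-n}.
\]
We claim that $\Phi\gtrsim r(B)^{-n}$ on every box $B$ that is branched. In iteration $0$ this holds because $r(B)>\rho$. Suppose that $B$ is branched in iteration $j\ge1$ on account of $z\in Z_{j-1}$. Lemma \ref{le:decide} gives $2^{-j}\ge|t-t(z)|/(2K)$. For $x\in B$ we have $\|F(x)-u(B)\|\le\rho$, and so
\[
r(B)>2^{-j}\big(\rho+\|u(B)-z\|\big)\ge\frac{|t-t(z)|}{4K}\big(\rho+\|F(x)-z\|\big).
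\]
This proves the claim. The box $X$ is branched, so every leaf $B'$ of the bisection tree is a half of a branched box. By \eqref{eq:vol}, $\int_{B'}\Phi\gtrsim1$. The leaves tile $X$, and $T(t,\eps)$ is less than twice their number. Hence $T(t,\eps)\lesssim\int_X\Phi$.
\end{proof}

We now come to the main theorem. Let $\nu\in\{0,1,2\}$ be the number of the equalities $n=1$ and $n=m-1$ that hold.

\begin{theorem}\label{th:main}
Let problem \eqref{VP} and $\eps\in(0,1]$ be given, and let $\alpha$ be as in \eqref{eq:alpha}.
\begin{enumerate}[\rm(a)]
\item For all $t\in[1,2]$, with $\lesssim\eps^{-\min\{n,m-1\}}$ exceptions, HBB stops and returns a set $\cX\subseteq\Omega$ with $d_H(F(\cX),N_t)\le\eps$.
\item For every $p\in(0,1]$ and all $t\in[1,2]$ outside a set of Lebesgue measure at most $p$,
\[
T(t,\eps)\lesssim p^{-n}\,\eps^{-\alpha}\Big(\log\frac2{p\eps}\Big)^{\nu}.
\]
\end{enumerate}
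The hidden constants do not depend on $F$ or $\Omega$.
\end{theorem}
\begin{proof}
Part (a) follows from Theorem \ref{th:cert} and Lemmas \ref{le:count} and \ref{le:cost}.

For (b), choose an integer $M\ge|Z^*|$ with $M\asymp\rho^{-\mu}$. Fix $x\in X$ and number the points $z^1,z^2,\ldots$ of $Z^*$ by increasing distance from $F(x)$. By \eqref{eq:count}, $\rho+\|F(x)-z^i\|\gtrsim\rho\,i^{1/k}$. Summing over $i$ and integrating over $x$, we obtain
\begin{equation}\label{eq:sumA}
\sum_{z\in Z^*}A_z\lesssim\rho^{-n}\sum_{i=1}^Mi^{-n/k}\lesssim\rho^{-n}M^{1-\mu/k}\,\ell_1,
\end{equation}
where $\ell_1=\log(2M)$ if $n=k$, and $\ell_1=1$ otherwise.

Let $G$ be the set of $t\in[1,2]$ such that $|t-t(z)|\ge p/(4M)$ for all $z\in Z^*$. Its complement in $[1,2]$ has measure at most $p/2$. For each $z\in Z^*$,
\[
\int_G|t-t(z)|^{-n}\,dt\lesssim(M/p)^{n-1}\ell_2,
\]
where $\ell_2=\log(4M/p)$ if $n=1$, and $\ell_2=1$ otherwise. By \eqref{eq:sumA} and Markov's inequality, all $t\in G$ outside a set of measure at most $p/2$ satisfy
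\[
\sum_{z\in Z^*}\frac{A_z}{|t-t(z)|^n}\lesssim p^{-n}\rho^{-n}M^{n-\mu/k}\ell_1\ell_2\lesssim p^{-n}\rho^{-\alpha}\ell_1\ell_2 .
\]
Since $\alpha\ge n$ and $\ell_1\ell_2\lesssim(\log(2/(p\eps)))^\nu$, the assertion follows from \eqref{eq:cost}.
\end{proof}

For asymptotic statements we use the tolerances $\eps=2^{-i}$. Any other tolerance can be rounded down to one of these.

\begin{corollary}\label{co:ae}
For every problem \eqref{VP} and almost every $t\in[1,2]$, we have $T(t,\eps)\lesssim\eps^{-\alpha}(\log(1/\eps))^{2n+2}$ for all sufficiently small $\eps=2^{-i}$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:main}(b) with $p=i^{-2}$ and use the Borel--Cantelli lemma.
\end{proof}

The last result of this section concerns the variable space.

\begin{theorem}\label{th:boxes}
For every problem \eqref{VP} and all but countably many $t\in[1,2]$, HBB stops for every $\eps=2^{-i}$, and its final box collections $\cB^{(i)}$ satisfy
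\[
\lim_{i\to\infty}d_H\Big(\bigcup_{B\in\cB^{(i)}}B,\ E_t\Big)=0 .
\]
\end{theorem}
\begin{proof}
For each $\xi\in\mathbb Q^n$, the function $t\mapsto d(\xi,E_t)$ is nondecreasing and so has at most countably many discontinuities. We exclude all of these, the value $t=1$, and the exceptional values of Theorem \ref{th:main}(a) for all $i$.

The boxes cover $E_t$. By compactness, it therefore suffices to show that $d(x,E_t)=0$ for every limit point $x$ of a sequence $x^i\in B_i\in\cB^{(i)}$. Since $\|x^i-x(B_i)\|\to0$, we have $x\in\Omega$, and $F(x)\in W_t$ by \eqref{eq:weak}. Lemma \ref{le:cone}(b) then shows that $x\in E_{t'}$ for all $t'\in[1,t)$. Hence
\[
d(\xi,E_t)=\lim_{t'\uparrow t}d(\xi,E_{t'})\le\|\xi-x\|\qquad(\xi\in\mathbb Q^n).
\]
Letting $\xi\to x$ completes the proof.
\end{proof}

\section{Worst-case test problems}

In this section $\Omega=X$. We compare HBB with all algorithms that know the cone and the tolerance and that obtain information on $F$ by evaluating it at adaptively chosen points. They may be randomized, and they may return any nonempty set $A\subseteq\R^m$.

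\begin{definition}
An algorithm is \emph{reliable} for $(t,\eps)$ if, for every $1$-Lipschitz map $F$, the probability that it stops with a set $A$ satisfying $d_H(A,N_t)>\eps$ is at most $1/3$. A run that does not stop has infinite cost.
\end{definition}

HBB is reliable by Theorem \ref{th:cert}. All test problems below are $\frac12$-Lipschitz. For $x^0\in X$ and $\eta>0$, the perturbed map
\begin{equation}\label{eq:bump}
\tilde F(x)=F(x)-\max\{0,\ \eta-\|x-x^0\|/2\}\,e_m
\end{equation}
is therefore $1$-Lipschitz. It agrees with $F$ outside the open ball of radius $2\eta$ about $x^0$. We denote its Pareto front by $\tilde N_t$.

\subsection{A linear problem}

The first problem shows that exceptional apertures cannot be avoided.

\begin{theorem}\label{th:never}
Let $t\in[1,2]$, let $v$ be a unit vector on the boundary of $\cC_t$, and let $F(x)=x_1v/2$. If $\eps\le1/10$, then no deterministic algorithm that is reliable for $(t,\eps)$ stops on $F$.
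\end{theorem}
\begin{proof}
We have $N_t=\{0\}$. Suppose that the algorithm stops. Choose an open ball in $X\cap\{x_1>1/2\}$, with center $x^0$ and radius $2\eta\le1/25$, that contains no evaluation point. The algorithm returns the same set for $F$ and $\tilde F$. Take $y\in\tilde N_t$ with $\tilde F(x^0)-y\in\cC_t$. Since $\tilde F(x^0)\notin\cC_t$, also $y\notin\cC_t$. As $F(X)\subseteq\cC_t$, the point $y$ is the image of a point of the ball, and so $\|y\|\ge1/4-\eta>2\eps$. The returned set cannot be within Hausdorff distance $\eps$ of both fronts.
\end{proof}

In this problem every feasible point is $v'$-efficient for every $v'\in\inte\cC_t$, although the front is a single point. So approximate efficiency does not by itself imply closeness to the front.

\subsection{Needle problems}

The images of the next problems consist of a part of the hyperplane $\{y_m=0\}$ and of segments that hang from it.

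\begin{definition}
A \emph{needle system} is a finite or countable family of triples $(D_i,w_i,h_i)$, with nonempty compact sets $D_i\subseteq X$, distinct \emph{positions} $w_i\in\R^k$ and \emph{depths} $h_i>0$, such that
\begin{equation}\label{eq:sep}
\|x-x'\|\ge4\big(\|w_i-w_j\|+h_i+h_j\big)\qquad(x\in D_i,\ x'\in D_j,\ i\ne j).
\end{equation}
The point $y^i=(w_i,-h_i)$ is the \emph{tip} of needle $i$.
\end{definition}

A needle system defines a problem as follows. By \eqref{eq:sep}, the sets $V_i=\{x\in X:d(x,D_i)\le4h_i\}$ are disjoint, and the map equal to $w_i$ on $V_i$ is $\frac14$-Lipschitz on their union. By Kirszbraun's theorem \cite{Kir}, a Lipschitz map from a subset of $\R^n$ to $\R^k$ extends to $\R^n$ with the same constant. Let $\hat F$ be such an extension, and put
\[
F=(\hat F,f_m),\qquad f_m(x)=-\sup_i\max\{0,\ h_i-d(x,D_i)/4\}.
\]
Then $F$ is $\frac12$-Lipschitz, $F=y^i$ on $D_i$, and
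\begin{equation}\label{eq:image}
F(X)\subseteq\big(\R^k\times\{0\}\big)\cup\bigcup_i\big(\{w_i\}\times[-h_i,0]\big).
\end{equation}

\begin{lemma}\label{le:needle}
Suppose that two different needles $i$ and $l$ and a number $\eta\in(0,h_l]$ satisfy the following conditions:
\begin{enumerate}[\rm(1)]
\item $h_i\ge3\eps$, and $\|w_i-w_j\|\ge3\eps$ for all $j\ne i$;
\item $y^i-y^j\notin\cC_t$ for all $j\ne i$;
\item $y^i-y^l+\eta e_m\in\cC_t$.
\end{enumerate}
Then every algorithm that is reliable for $(t,\eps)$ has expected cost at least $\frac13(4\eta)^{-n}\vol D_l$ on $F$.
\end{lemma}
\begin{proof}
By \eqref{eq:image} and (2), we have $y^i\in N_t$. Let $x^0\in D_l$ and define $\tilde F$ by \eqref{eq:bump}. The perturbation takes place inside $V_l$, so \eqref{eq:image} remains true for $\tilde F$ once needle $l$ is lengthened by $\eta$. By (1), every point of $\tilde F(X)$ at distance less than $3\eps$ from $y^i$ lies in $y^i+\R_+e_m$. By (3), all these points are dominated by $\tilde F(x^0)=y^l-\eta e_m$. Hence $d(y^i,\tilde N_t)\ge3\eps$, and an answer that is correct for $F$ is wrong for $\tilde F$.

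We may assume that the expected cost on $F$ is finite. Then the run on $F$ stops with a correct answer with probability at least $2/3$. If it makes no evaluation at distance less than $2\eta$ from $x^0$, it coincides with the run on $\tilde F$. Reliability for $\tilde F$ therefore forces such an evaluation with probability at least $1/3$. Integrate this over $x^0\in D_l$, and note that each evaluation accounts for a set of points $x^0$ of volume at most $(4\eta)^n$.
\end{proof}

When $n<k$, the image of $X$ can be folded into a small region, and this changes the exponent. We use a continuous form of the folding of rectangular grids into square ones, cf.\ \cite{AR}.

\begin{lemma}\label{le:fold}
Every box in $\R^k$ of volume $S^k>0$ can be mapped onto $[0,S]^k$ by a $5^k$-Lipschitz map.
\end{lemma}
\begin{proof}
If the box is not a cube, it has two edges of lengths $L_1>S>L_2$. Let $\pi$ be the projection of $\R$ onto $[0,L_1L_2/S]$. The map
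\[
(x_1,x_2)\mapsto\big(d(x_1,2S\mathbb Z),\ \pi(L_2x_1/S+4x_2-2L_2)\big)
\]
from $[0,L_1]\times[0,L_2]$ to $[0,S]\times[0,L_1L_2/S]$ is $5$-Lipschitz. It is also onto. Indeed, given a target $(b_1,b_2)$, choose $x_1\in(b_1+2S\mathbb Z)\cap[0,L_1]$ with $|x_1-Sb_2/L_2|\le2S$. Then $x_2=(b_2-L_2x_1/S+2L_2)/4$ lies in $[0,L_2]$, and $(x_1,x_2)$ is a preimage. Keeping the other coordinates fixed, we obtain a box of the same volume with more edges of length $S$. At most $k$ such steps are needed.
\end{proof}

\begin{theorem}\label{th:lower}
There is $\eps_0>0$, depending only on $n$, $m$ and $\kappa$, such that for each $\eps\in(0,\eps_0]$ there is a problem $F$ with the following property. For every $p\in(0,1]$ there is a set $J_p\subseteq[1,2]$ of measure $p$ such that, for all $t\in J_p$, every algorithm that is reliable for $(t,\eps)$ has expected cost
\[
\gtrsim p^{-n}\eps^{-\alpha}
\]
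on $F$. Moreover, $J_1=[1,2)$.
\end{theorem}
\begin{proof}
We construct an integer $M\asymp\eps^{-\mu}$ and a needle system with the following structure. Put $t_j=1+j/M$ for $j=1,\ldots,M$. For each $j$ there are a \emph{test needle} and a \emph{witness needle}, such that the test tip minus the witness tip equals $(v_j,H_j)$ with
\begin{equation}\label{eq:crit}
q(v_j)=t_jH_j,\qquad H_j>0 .
\end{equation}
Each test needle satisfies condition (1) of Lemma \ref{le:needle}, and its tip is not $\cC_2$-dominated by any tip other than that of its witness.

Given such a system, let $J_p=\bigcup_j[t_j-p/M,\,t_j)$. For $t$ in the $j$-th interval, we apply Lemma \ref{le:needle} to the $j$-th test needle and its witness, with $\eta=H_jp/M$. This number is smaller than the depth of the witness. Condition (2) holds because $t<t_j$. Condition (3) holds because $t(H_j+\eta)\ge(t+p/M)H_j\ge t_jH_j$. If $D$ denotes the set that belongs to the witness, the expected cost is therefore
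\begin{equation}\label{eq:low}
\gtrsim p^{-n}(M/H_j)^n\vol D .
\end{equation}

\emph{Case 1: $n\ge k$.} Here each test needle has its own witness. Choose $\xi\in\R^k$ with $q(\xi)=1$, so that $\kappa^{-1}\le\|\xi\|\le\kappa$. Put
\[
a=3\kappa\eps,\qquad \sigma=144\kappa\sqrt k\,a,\qquad M=\lfloor1/\sigma\rfloor^k,
\]
and let $g_1,\ldots,g_M$ be the points of $\{0,\ldots,\lfloor1/\sigma\rfloor-1\}^k$. The $j$-th witness has the set $(\sigma g_j+[0,\sigma/4]^k)\times[0,1]^{n-k}$, the position $4\kappa a\,g_j$ and the depth $a+a/t_j$. The $j$-th test needle has the same set shifted by $\sigma/2$ in the first coordinate, the position $4\kappa a\,g_j+a\xi$ and the depth $a$.

Consider two different needles with indices $j$ and $j'$, possibly equal, and put $\Lambda=\max\{1,\|g_j-g_{j'}\|_\infty\}$. Their sets are at distance at least $\sigma\Lambda/4$. The right side of \eqref{eq:sep} is at most $4(4\kappa\sqrt k\,\Lambda+\kappa+4)a\le\sigma\Lambda/4$. So \eqref{eq:sep} holds. If $j\ne j'$, the positions differ by at least $3\kappa a$ and the depths by at most $a$, so neither tip $\cC_2$-dominates the other. If $j=j'$, the positions differ by $a\|\xi\|\ge3\eps$. Thus condition (1) holds, and so does \eqref{eq:crit} with $v_j=a\xi$ and $H_j=a/t_j$. Since $M\asymp\eps^{-k}$, $H_j\asymp\eps$ and $\vol D\asymp\eps^k$, the bound \eqref{eq:low} is of order $p^{-n}\eps^{k-n(k+1)}=p^{-n}\eps^{-\alpha}$.

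\emph{Case 2: $n<k$.} Here all test needles share one witness. Put $a=3\eps$ and $P=[0,1/4]^n\times[0,a/\sqrt k]^{k-n}$. By Lemma \ref{le:fold} and a scaling, there is a $\frac1{13}$-Lipschitz map $\Psi$ from $P$ onto a cube $[-2\kappa R,2\kappa R]^k$ with $R\asymp a^{1-n/k}$. Put $M=\lfloor(R/(\kappa a))^k\rfloor$. For small $\eps$ we have $M\asymp\eps^{-n}$.

We choose points $w_j$ on the surfaces $S_j=\{w:q(w)=Rt_j\}$, for $j=1,\ldots,M$ in turn, so that their mutual distances are at least $a$. To see that this is possible, note that an earlier point $w_i$ with $d(w_i,S_j)<a$ satisfies $R(j-i)/M<\kappa a$. The number of such points is less than $\kappa aM/R\le(R/(\kappa a))^{k-1}$. On the other hand, the projection of $S_j$ to $\R^{k-1}$ contains a ball of radius $R/\kappa$. A comparison of volumes shows that the open balls of radius $a$ about these points do not cover $S_j$.

We have $R/\kappa\le\|w_j\|\le2\kappa R$. Let $x^j\in[0,1/4]^n$ consist of the first $n$ coordinates of a preimage of $w_j$ under $\Psi$. Then $13\|w_i-w_j\|\le\|x^i-x^j\|+a$, and hence
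\[
\|x^i-x^j\|\ge12\|w_i-w_j\|\ge4\big(\|w_i-w_j\|+2a\big)\qquad(i\ne j).
\]
The $j$-th test needle is $(\{x^j\},w_j,a)$, and the witness is $([3/4,1]^n,0,a+R)$. As $\eps\to0$, we have $R\to0$ and $R/a\to\infty$. So \eqref{eq:sep} and condition (1) hold for small $\eps$. The test tips have equal depths and therefore do not dominate one another. Equation \eqref{eq:crit} holds with $v_j=w_j$ and $H_j=R$. The bound \eqref{eq:low} is of order $p^{-n}\eps^{-n(n+1-n/k)}=p^{-n}\eps^{-\alpha}$.
\end{proof}

\subsection{Scaled problems}

The problem in Theorem \ref{th:lower} depends on the tolerance. Combining scaled copies gives a single problem which shows that the exponent in Corollary \ref{co:ae} is also best possible.

\begin{corollary}\label{co:single}
There is a problem $F$ such that, for all $t\in[1,2)$ and all sufficiently small $\eps=2^{-i}$, every algorithm that is reliable for $(t,\eps)$ has expected cost $\gtrsim\eps^{-\alpha}(\log(1/\eps))^{-2\alpha}$ on $F$.
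\end{corollary}
\begin{proof}
After decreasing $\eps_0$, we may assume that $\eps_0\le1/3$ and that, in the proof of Theorem \ref{th:lower}, all depths and all norms of positions are at most $1$. Put $\lambda=1/(200\kappa)$ and $\sigma_i=\lambda i^{-2}$. For each large $i$, take the needle system for the tolerance $2^{-i}/\sigma_i\le\eps_0$, and multiply its sets, positions and depths by $\sigma_i$. Then shift its sets by $1/(2i)$ and its positions by $1/(16i)$, both in the first coordinate.

Let $i<j$ and $\Delta=1/(2i)-1/(2j)$, so that $\sigma_j\le\sigma_i\le4\lambda\Delta$. Consider one needle from copy $i$ and one from copy $j$. Their sets are at distance at least $(1-4\lambda)\Delta$, their depths are at most $4\lambda\Delta$, and the distance between their positions lies between $(1/8-8\lambda)\Delta$ and $(1/8+8\lambda)\Delta$. By the choice of $\lambda$, inequality \eqref{eq:sep} holds, neither tip $\cC_2$-dominates the other, and the positions differ by at least $\sigma_i\ge3\cdot2^{-i}$.

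The union of the copies is thus a needle system, and within copy $i$ the hypotheses of Lemma \ref{le:needle} remain valid for $\eps=2^{-i}$. The bound in that lemma is invariant under scaling. With $p=1$, it is $\gtrsim(2^i\sigma_i)^\alpha$.
\end{proof}

\section{Conclusion}

The convergence theorem of Wu and Yang gives approximately efficient solutions for cones that contain the nonnegative orthant. We have extended it to all solid pointed closed convex cones and added a stopping rule that certifies the Hausdorff distance to the exact Pareto front. On every Lipschitz problem this rule is met for all but finitely many apertures in a compact range. The cost for a typical aperture is governed by the exponent \eqref{eq:alpha}, which no algorithm based on function values can improve.

The results have some limits. For one cone fixed in advance, such as the orthant, termination requires a condition like that of Corollary \ref{co:fixed}, as Theorem \ref{th:never} shows. Our bounds count evaluations of the objectives and not the work of the feasibility routine, which can be substantial for nonconvex constraints. Finally, the upper and lower bounds agree up to constants only when $n\ge2$ and $n\ne m-1$. We do not know whether the logarithmic factors in the remaining cases are necessary.

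\end{document}
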